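# UNIVERSAL APPROXIMATION USING IMPERFECT NON-SIGMOID HIDDEN UNITS: A DIMENSION THRESHOLD AND EXACT RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stinchcombe and White [14] proved that one hidden layer gives universal approximation when the activation function is a bump with nonzero integral. We ask whether this survives when the units are imperfect. After the weights are fixed, each hidden unit receives its own activation function from a family $\mathcal G$, in the least favorable way. We answer the question in mean square on a ball of $\mathbb R^r$, for rapidly decreasing families that are nowhere rigid (roughly, uncertain wherever some nominal member is active). When $r=1$ we also assume a bound on derivatives.

Let $k$ be the order of the first moment that is not identically zero on $\mathcal G$, and $m$ the order of the first moment that is not constant on $\mathcal G$. Universal approximation holds if and only if $k<m$ and $r\ge 2k+1$. In that case, for every nonzero smooth target, the least error attainable with $n$ units has exact order $(\log n)^{-1/2}$ if $r=2k+1$, and $n^{-(s-k)/(2s+1)}$ with $s=\min\{m,(r-1)/2\}$ if $r>2k+1$. We also find the exact order on Sobolev balls. In particular, a nonzero integral, which exact units do not need, is necessary for these families in dimensions one and two.

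## 1. INTRODUCTION

Stinchcombe and White [14] (SW) showed that single hidden layer networks approximate every locally $p$-integrable function if the activation function $G$ lies in $L_1\cap L_p$ and $EG\equiv\int G\ne0$. They concluded that a large supply of hidden units matters, while the form of $G$ matters little. Later work supported this view. Leshno, Lin, Pinkus and Schocken [5] removed the condition on $EG$: a continuous $G$ need only be non-polynomial. Rates of approximation are known for wide classes of activation functions [1, 7, 9, 12]. All of these results assume that each unit computes exactly the function for which the weights were chosen.

The construction of SW suggests something stronger. The approximation in their Lemma 3.2 is an average of narrow translates of $G$, and the formula for its weights involves $G$ only through $EG$ and an interval containing the support. Perhaps, then, the shape of the bump need not be known, or even be the same from one unit to the next. This is the situation in analog or biological networks, whose units differ by amounts that do not shrink as more units are added.

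We therefore let every unit deviate from its specification by a fixed amount, and we allow the deviations to be chosen with knowledge of the weights. For sigmoids with common limits this causes no difficulty, since large weights turn them all into the same threshold. For bumps, large weights make a unit narrower but leave its relative error unchanged. Duplicating units does not help either, since the copies may all err in the same way.

The purpose of this paper is to determine when universal approximation in mean square survives, and at what cost. For the nowhere rigid, rapidly decreasing families defined in Section 2 (with bounded derivatives in a weighted sense if $r=1$), the answer depends on just two integers and the input dimension. The lower bounds hold for all single hidden layer networks, without restriction on the weights.

A simple instance is a known activation function whose biases may each be wrong by a fixed $\delta>0$. For the Gaussian bump and any nonzero smooth target, the best error has order $(\log n)^{-1/2}$ in one dimension, $n^{-1/4}$ in two, and $n^{-1/3}$ in three or more. For one period of the sine, the example that SW exclude in their Figure 2(b), no nonzero function of one or two variables can be approximated. Every square integrable function of three or more variables can be.

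The study of reliable networks built from unreliable parts goes back to von Neumann [17]. Stevenson, Winter and Widrow [13] estimate the effect of random weight errors. Manita et al. [6] and Yao [18] prove approximation theorems under random dropout with a known law. El Mhamdi and Guerraoui [4] bound the number of units that may fail arbitrarily. In our model all units err at once and there is no randomness to average over. We know of no earlier criterion or sharp rate for this model.

Several of our tools are borrowed. Radon inversion was used to build networks by Carroll and Dickinson [3]. The gain of $(r-1)/2$ derivatives on averaging over directions is classical [8], and it underlies the work of Petrushev [9]. Lemma 3.1 is a quasi-interpolation argument in the manner of Strang and Fix [16], and Lemma 3.2 is an inequality of Plancherel–Pólya type. Bui and Laugesen [2] average over scales to remove unwanted oscillation, as we do in the critical dimension. The test function in Lemma 3.4 is in the spirit of Roth's method [11].

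Section 2 gives the definitions and discusses the results. Section 3 contains the proofs.

## 2. MAIN RESULTS

Let $B_a$ be the closed ball of radius $a$ about the origin of $\mathbb R^r$, and let $B=B_1$. Any other ball reduces to $B$ by an affine change of variables. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(B)$. The Sobolev space $H^\alpha(B)$ consists of the restrictions of elements of $H^\alpha(\mathbb R^r)$, with the quotient norm.

A *bump family* is a nonempty set $\mathcal G$ of Borel functions $G:\mathbb R\to\mathbb R$ such that

$$\sup_{G\in\mathcal G}\int(1+|t|)^qG(t)^2\,dt<\infty\quad\text{for every }q\in\mathbb N.$$

Its members need not be positive, unimodal or continuous. The family is *regular* if its members are absolutely continuous and their derivatives also form a bump family.

A network with $n$ units is specified by scalars $\beta_j$ and non-constant affine functions $A_j:\mathbb R^r\to\mathbb R$. The least error that such a network can guarantee is

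$$\Delta_n(f)=\inf_{\beta_j,A_j}\ \sup_{G_1,\dots,G_n\in\mathcal G}\Big\|f-\sum_{j=1}^n\beta_j\,G_j\circ A_j\Big\|.$$

Write $\mu_i(G)=\int t^iG(t)\,dt$, so that $\mu_0(G)=EG$. Define

$$k=\inf\{i\ge0:\mu_i\text{ is not identically zero on }\mathcal G\},$$
$$m=\inf\{i\ge0:\mu_i\text{ is not constant on }\mathcal G\}.$$

Then $0\le k\le m\le\infty$. The case $k=0<m$ says that all members have the same nonzero integral.

Lower bounds require a further condition. Suppose all members agree on an interval with one continuous non-polynomial function. Then small weights keep every unit within that interval, and the problem reduces to that for exact units [10, Section 3]. To exclude such cases, let $\mathcal D=\{G-\tilde G:G,\tilde G\in\mathcal G\}$. We call $\mathcal G$ *nowhere rigid* if it has a continuous member $G_0$ with the following properties.

(R1) For each $t\in\operatorname{supp}G_0$ there is a continuous $D\in\mathcal D$ with $D(t)\ne0$.

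(R2) There are $T,C>0$ and $D_\infty\in\mathcal D$ such that, on each of the half-lines $t>T$ and $t<-T$, $D_\infty$ does not change sign and $|G_0|\le C|D_\infty|$.

Condition (R2) is automatic if $G_0$ has compact support.

**THEOREM 2.1:** Let $\mathcal G$ be a nowhere rigid bump family, regular if $r=1$. If $k<m$ and $r\ge2k+1$, then $\Delta_n(f)\to0$ for every $f\in L_2(B)$. Otherwise $\inf_n\Delta_n(f)>0$ for every nonzero $f\in L_2(B)$. □

Thus the first moment that does not vanish must be known exactly, and its order must be small relative to the dimension. For $r\le2$ the criterion is that $EG$ be one and the same nonzero number throughout $\mathcal G$. The hypothesis of SW returns as a necessary condition.

To state the rates, put

$$\sigma=\frac{r-1}{2}-k,\qquad s=\min\Big\{m,\frac{r-1}2\Big\},$$

and for $n\ge2$ define

$$\varepsilon_n=\begin{cases}n^{-(s-k)/(2s+1)}&\text{if }k<m\text{ and }\sigma>0,\\ (\log n)^{-1/2}&\text{if }k<m\text{ and }\sigma=0,\\ 1&\text{otherwise.}\end{cases}$$

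We write $U_n\asymp V_n$ when the ratio stays between two positive constants.

**THEOREM 2.2:** Let $\mathcal G$ be a nowhere rigid bump family, regular if $r=1$, with $k<m$ and $r\ge2k+1$.

(i) For every nonzero $f\in L_2(B)$ there is $c>0$ such that $\Delta_n(f)\ge c\,\varepsilon_n$ for all $n\ge2$.

(ii) For every $\alpha>0$,

$$\sup\{\Delta_n(f):\|f\|_{H^\alpha(B)}\le1\}\asymp\varepsilon_n^{\min\{1,\alpha/\sigma\}},$$

where the exponent is read as $1$ if $\sigma=0$. The upper bound holds whether or not $\mathcal G$ is nowhere rigid. □

In particular, $\Delta_n(f)\asymp\varepsilon_n$ for each nonzero $f\in H^\alpha(B)$ when $\alpha>0$ and $\alpha\ge\sigma$. Further smoothness brings no improvement, even for constant $f$. The constants may depend on $r$ and $\mathcal G$. The order depends on $\mathcal G$ only through $k$ and $m$, and so not on the size of the deviations.

If $m\ge(r-1)/2$ and $0<\alpha\le\sigma$, the order in (ii) is $n^{-\alpha/r}$, the classical order for exact units [7, 9]. If $m\le(r-1)/2$, the exponent of $\varepsilon_n$ is $(m-k)/(2m+1)$. This coincides with Stone's [15] exponent for estimating the $k$-th derivative of an $m$ times differentiable function of one variable.

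The exponent can be explained informally. Use $M$ directions, with about $N$ bumps of width $1/N$ in each, so that $n\approx MN$. The output weights must be of order $N^k/M$. The uncertain $m$-th moments then produce an error $N^{k-m}$. Deviations in different directions are nearly orthogonal and produce an error $N^kM^{-1/2}$. But only about $N^{r-1}$ directions can be distinguished at resolution $1/N$, so this error cannot fall below $N^{k-(r-1)/2}$. Balancing these terms gives $\varepsilon_n$ when $\sigma>0$. The lower bounds show that no other design does better.

Errors in the biases are a special case.

**COROLLARY 2.3:** Let $G$ be either a nonzero Lipschitz function with compact support that is not equal to a nonzero constant on any interval, or $e^{-t^2/2}$ or one of its derivatives. Let $k$ be the order of its first nonzero moment, let $\delta>0$, and let $\mathcal G=\{G(\cdot+\tau):|\tau|\le\delta\}$. Then for every nonzero $f\in C^\infty(B)$,

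$$\Delta_n(f)\asymp\begin{cases}1&\text{if }r\le2k,\\ (\log n)^{-1/2}&\text{if }r=2k+1,\\ n^{-1/(2r)}&\text{if }r=2k+2,\\ n^{-1/(2k+3)}&\text{if }r\ge2k+3.\end{cases}\qquad\square$$

The Gaussian has $k=0$. One period of the sine has $k=1$. The second derivative of the Gaussian has $k=2$, and so requires five input variables.

The theorems also cover uncertain shapes. The centered normal densities with standard deviation in $[1,2]$ form a regular, nowhere rigid family with $k=0$ and $m=2$. The exponents for $r=2$, $r=3$, $r=4$ and $r\ge5$ are $1/4$, $1/3$, $3/8$ and $2/5$. A much larger example is the family $\mathcal P$ of all probability densities that vanish outside $[-1,1]$ and are bounded by $1$. It is nowhere rigid with $k=0$ and $m=1$, so for $r\ge2$ it has the same rates as the Gaussian with bias errors.

SW prove one theorem for $L_p$ metrics and another for the uniform metric. Our last result shows that the first has a counterpart for imperfect units and the second does not. It also shows that regularity cannot simply be dropped when $r=1$.

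**THEOREM 2.4:** Let $\mathcal G$ be a bump family.

(i) Suppose that $r\ge2$, $k=0<m$, and $|G(t)|\le C(1+|t|)^{-2}$ for all $G\in\mathcal G$ and all $t$. Let $1\le p<\infty$, $f\in L_p(B)$ and $\eta>0$. Then some network is within $\eta$ of $f$ in $L_p(B)$ for every choice of $G_j\in\mathcal G$.

(ii) If $\mathcal G$ is nowhere rigid, there is $c>0$ such that for every network, every $x\in\mathbb R^r$ and every $y\in\mathbb R$,

$$\sup_{G_j\in\mathcal G}\Big|y-\sum_j\beta_jG_j(A_j(x))\Big|\ge c|y|.$$

(iii) If $r=1$ and $\mathcal G=\mathcal P$, then $\Delta_n(f)\ge\frac16\int_B|f|$ for all $n$ and all $f\in L_2(B)$. □

We do not treat rates in $L_p$ for $p\ne2$, slowly decreasing bumps, or networks with several hidden layers.

## 3. MATHEMATICAL PROOFS

We write $U\lesssim V$ if $U\le CV$ for a constant $C$ that depends only on $r$, $\mathcal G$, $\alpha$ and the constants $C_0$, $a$, $a_2$ and function $D$ fixed in the statements below. Let $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. For functions of one variable put

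$$|e|_d^2=\int|\hat e(\lambda)|^2(1+|\lambda|)^{2d}\,d\lambda,\qquad d\in\mathbb R.$$

For $h\in L_2(B)$, extended by zero, and a unit vector $\theta$, let $Rh(\theta,t)$ be the integral of $h$ over the hyperplane $\theta\cdot x=t$. When $r=1$ this means $h(\theta t)$. Then $\langle h,e(\theta\cdot x)\rangle=\int Rh(\theta,t)e(t)\,dt$, and the Fourier transform of $Rh(\theta,\cdot)$ is $\hat h(\lambda\theta)$.

The first three lemmas give the upper bounds. In them we assume $k<m$ and $r\ge2k+1$, and we replace $m$ by $\min\{m,r\}$. This preserves $k<m$ and leaves $s$ unchanged. All members of $\mathcal G$ have common moments $\mu_0,\dots,\mu_{m-1}$, of which $\mu_k$ is the first that is nonzero.

**LEMMA 3.1:** Let $N\ge1$ and let $v$ be smooth with support in $[-2,2]$. There are scalars $\beta_j$, $j\in\mathbb Z$, of which at most $CN$ are nonzero, with $|\beta_j|\lesssim N^k\sup|v|$ and the following property. For every choice of $G_j\in\mathcal G$, the function $u(t)=\sum_j\beta_jG_j(Nt-j)$ satisfies

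$$|u|_0\lesssim N^k|v|_0,\qquad|u-v^{(k)}|_{-m}\lesssim N^{k-m}|v|_0.$$

If $\mathcal G$ is regular, then also $|u|_1\lesssim N^{k+1}|v|_0$.

**PROOF:** For a polynomial $P$ of degree less than $m$, put

$$(UP)(y)=\int G(z)P(y+z)\,dz=\sum_{i=k}^{m-1}\frac{\mu_i}{i!}P^{(i)}(y).$$

This does not depend on $G\in\mathcal G$. Since $\mu_k\ne0$, we have $UP=S(P^{(k)})$, where $S$ is an invertible operator on these polynomials that commutes with translation. By Lagrange interpolation there are polynomials $L_0,\dots,L_{m-1}$ such that

$$(-1)^k(S^{-1}Q)(y)=\sum_{j=0}^{m-1}L_j(y)Q(j)$$

for all $Q$ of degree less than $m$. Define $\kappa(y-j)=L_j(y)$ for $y\in[0,1)$ and $0\le j<m$, and let $\kappa=0$ elsewhere. Then $\kappa$ is bounded and supported in $[-m,1]$. Taking $Q=UP$ and translating by integers gives

$$\sum_{j\in\mathbb Z}\kappa(y-j)(UP)(j)=(-1)^kP^{(k)}(y),\qquad y\in\mathbb R.\tag{1}$$

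Set $\beta_j=N^k\int v(y/N)\kappa(y-j)\,dy$. The assertions about the number and size of the $\beta_j$ follow, and $\sum_j\beta_j^2\lesssim N^{2k+1}|v|_0^2$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_j\beta_jG_j(y-j)\Big)^2\lesssim\sum_j\beta_j^2(1+|y-j|)^2G_j(y-j)^2.$$

Integrating gives $|u|_0^2\lesssim N^{-1}\sum_j\beta_j^2\lesssim N^{2k}|v|_0^2$. The same argument applied to the derivatives of the $G_j$ gives the bound on $|u|_1$.

Now let $g$ be a Schwartz function and put $\tilde g(y)=g(y/N)$. A change of variables gives

$$\int(u-v^{(k)})g=N^{k-1}\int v(y/N)\Phi(y)\,dy,$$

where

$$\Phi(y)=\sum_j\kappa(y-j)\int G_j(z)\tilde g(j+z)\,dz-(-1)^k\tilde g^{(k)}(y).$$

By (1), $\Phi(y)$ is unchanged if we subtract from $\tilde g$ its Taylor polynomial of degree $m-1$ at $y$. Since $k<m$, the last term then vanishes. The integral form of the remainder yields

$$|\Phi(y)|\lesssim\int\omega(\tau)|\tilde g^{(m)}(y+\tau)|\,d\tau,$$

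where

$$\omega(\tau)=\sup_{G\in\mathcal G}\int_{|z|+m\ge|\tau|}|G(z)|(|z|+m)^{m-1}dz\lesssim(1+|\tau|)^{-2}.$$

Young's inequality gives $|\Phi|_0\lesssim|\tilde g^{(m)}|_0\lesssim N^{1/2-m}|g|_m$. As $|v(\cdot/N)|_0=N^{1/2}|v|_0$, we obtain $|\int(u-v^{(k)})g|\lesssim N^{k-m}|v|_0|g|_m$. The remaining bound follows by duality. □

The next lemma limits the extent to which errors in different directions can reinforce one another.

**LEMMA 3.2:** Let $r\ge2$. Let $\theta_1,\dots,\theta_M$ be unit vectors such that, for every $\eta>0$, no ball of radius $\eta$ contains more than $C_0(1+M\eta^{r-1})$ of them. Then for all $e_i\in L_2(\mathbb R)$,

$$\Big\|\frac1M\sum_ie_i(\theta_i\cdot x)\Big\|^2\lesssim\frac1M\sum_i\Big(|e_i|_{-(r-1)/2}^2+\frac1M|e_i|_0^2\Big).$$

**PROOF:** Put $W(\lambda)=(1+|\lambda|)^{1-r}+M^{-1}$, and define a measure $\nu$ on $\mathbb R^r$ by

$$\int g\,d\nu=\frac1M\sum_i\int g(\lambda\theta_i)\,\frac{d\lambda}{W(\lambda)}.$$

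By duality, Plancherel's theorem and the Cauchy–Schwarz inequality, it is enough to prove $\int|\hat h|^2d\nu\lesssim\|h\|^2$ for $h\in L_2(B)$.

Every ball of radius one has $\nu$-measure $\lesssim1$. This is clear if its center $\zeta$ has $|\zeta|\le2$. Otherwise the line $\mathbb R\theta_i$ meets the ball only if $\theta_i$ is within $C/|\zeta|$ of $\pm\zeta/|\zeta|$. There are $\lesssim MW(|\zeta|)$ such lines, and each contributes $\lesssim1/(MW(|\zeta|))$.

Choose a smooth compactly supported $\varphi$ equal to one on $B$. From $h=\varphi h$ we get $|\hat h|^2\lesssim|\hat\varphi|*|\hat h|^2$. Since $\hat\varphi$ decreases rapidly, the bound on unit balls gives $\int|\hat\varphi(\xi-\zeta)|\,\nu(d\xi)\lesssim1$ uniformly in $\zeta$. Hence $\int|\hat h|^2d\nu\lesssim\int|\hat h(\zeta)|^2d\zeta\lesssim\|h\|^2$. □

**LEMMA 3.3:** Suppose that $\mathcal G$ is regular if $r=1$. If $\alpha>0$ and $\|f\|_{H^\alpha(B)}\le1$, then $\Delta_n(f)\lesssim\varepsilon_n^{\min\{1,\alpha/\sigma\}}$.

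**PROOF:** We have $\Delta_n(f)\le\|f\|$ and $|\Delta_n(f)-\Delta_n(g)|\le\|f-g\|$. We may therefore assume that $n$ is large and that $f$ is the restriction of a Schwartz function $F$ with $\|F\|_{H^\alpha}\le2$. For $\Lambda\ge1$ let $F_\Lambda$ have Fourier transform $\hat F\,1_{\{|\xi|\le\Lambda\}}$. Then $\|f-F_\Lambda\|\lesssim\Lambda^{-\alpha}$.

*Step 1: decomposition into ridge functions.* Let $\pi$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives

$$F_\Lambda(x)=\int V_\theta^{(k)}(\theta\cdot x)\,\pi(d\theta),\qquad\hat V_\theta(\lambda)=C_r(i\lambda)^{-k}|\lambda|^{r-1}\hat F_\Lambda(\lambda\theta).$$

The $V_\theta$ are real. Since $2\sigma=r-1-2k\ge0$,

$$X^2\equiv\int|V_\theta|_0^2\,\pi(d\theta)\asymp\int|\xi|^{2\sigma}|\hat F_\Lambda(\xi)|^2d\xi\lesssim\Lambda^{2\max\{\sigma-\alpha,0\}}.$$

Fix a smooth $\chi$ supported in $[-2,2]$ and equal to one near $[-1,1]$. Put $v_\theta=\chi V_\theta$ and $g_\theta=v_\theta^{(k)}$. On $B$ we have $F_\Lambda(x)=\int g_\theta(\theta\cdot x)\,\pi(d\theta)$. Because $\hat V_\theta$ is supported in $[-\Lambda,\Lambda]$, we also have $|g_\theta|_d\lesssim\Lambda^{k+d}|V_\theta|_0$ for $d=0,1$.

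*Step 2: choice of directions.* Let $r\ge2$. The Voronoi cells of a maximal $\eta$-separated subset of the sphere, $0<\eta\le1$, form a partition into $M\asymp\eta^{1-r}$ sets of diameter at most $2\eta$ and measures $p_i\asymp1/M$. Thus $M$ can be prescribed up to a constant factor. Any selection of one point $\theta_i$ from each cell satisfies the hypothesis of Lemma 3.2, with $C_0$ depending only on $r$.

Select the $\theta_i$ independently, each uniformly in its cell. On $B$ the sum $\sum_ip_ig_{\theta_i}(\theta_i\cdot x)$ has mean $F_\Lambda$, and its expected squared distance from $F_\Lambda$ is $\lesssim\Lambda^{2k}X^2/M$. The mean of $\sum_ip_i|V_{\theta_i}|_0^2$ is $X^2$. By Markov's inequality we can fix the $\theta_i$ so that neither quantity exceeds three times its mean.

For any $u_i\in L_2(\mathbb R)$, put $e_i=u_i-g_{\theta_i}$. Applying Lemma 3.2 to the functions $Mp_ie_i$ gives

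$$\Big\|F_\Lambda-\sum_ip_iu_i(\theta_i\cdot x)\Big\|^2\lesssim\frac{\Lambda^{2k}X^2}{M}+\sum_ip_i\Big(|e_i|^2_{-(r-1)/2}+\frac1M|e_i|_0^2\Big).\tag{2}$$

When $r=1$ we have $k=0$, and we use the single direction $\theta_1=1$ with $p_1=1$ and $V_1=F_\Lambda$. Then (2) holds with the terms involving $M$ omitted.

Suppose that $u_i$ is obtained from Lemma 3.1 with $v=v_{\theta_i}$ and $N\ge\Lambda$. Then, for every choice of activation functions,

$$|e_i|_{-d}\lesssim N^{k-d}|V_{\theta_i}|_0,\qquad0\le d\le m.\tag{3}$$

The cases $d=0$ and $d=m$ follow from Lemma 3.1 and Step 1, and the others from Hölder's inequality. If $\mathcal G$ is regular, (3) also holds for $d=-1$.

*Step 3: the case $\sigma>0$.* Take $M\asymp N^{2s}$. The network $\sum_ip_iu_i(\theta_i\cdot x)$ has $\lesssim N^{2s+1}$ units, so we may take $N\asymp n^{1/(2s+1)}$. By (2), and by (3) with $d=s$ and $d=0$, its distance from $F_\Lambda$ is $\lesssim XN^{k-s}$.

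Choose $\Lambda=N^{(s-k)/\sigma}$, which lies in $[1,N]$ because $0<s-k\le\sigma$. Then $\Lambda^{-\sigma}=N^{k-s}\asymp\varepsilon_n$, and the total error is

$$\lesssim\Lambda^{-\alpha}+\Lambda^{\max\{\sigma-\alpha,0\}-\sigma}\lesssim\varepsilon_n^{\min\{1,\alpha/\sigma\}}.$$

*Step 4: the case $\sigma=0$.* Here $k=(r-1)/2$ and $X\lesssim1$. For an integer $J\ge1$ take $\Lambda=2^J$ and $N_l=2^{J+l}$, $l=1,\dots,J$. Let $u_{il}$ come from Lemma 3.1 with $N=N_l$, and put $e_{il}=u_{il}-g_{\theta_i}$. Let $u_i=J^{-1}\sum_lu_{il}$.

We may use (3) with $d=k+1$, since $k<m$. We may also use it with $d=k-1$, since either $k\ge1$, or $r=1$ and $\mathcal G$ is regular. Put $y=1+|\lambda|$ and $b_l(\lambda)=\min\{y/N_l,N_l/y\}$. Then

$$\int|\hat e_{il}|^2y^{-2k}b_l^{-2}\,d\lambda\le N_l^{-2}|e_{il}|_{1-k}^2+N_l^2|e_{il}|^2_{-1-k}\lesssim|V_{\theta_i}|_0^2.$$

Since $\sum_lb_l(\lambda)^2\lesssim1$ for every $\lambda$, the Cauchy–Schwarz inequality gives

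$$|e_i|_{-k}^2\lesssim J^{-2}\sum_l\int|\hat e_{il}|^2y^{-2k}b_l^{-2}\,d\lambda\lesssim J^{-1}|V_{\theta_i}|_0^2.$$

Also $|e_i|_0\lesssim4^{Jk}|V_{\theta_i}|_0$. If $r>1$, take $M\asymp J\,16^{Jk}$. By (2) the total error is $\lesssim2^{-J\alpha}+J^{-1/2}$. The number of units is at most $C^J$, so we may take $J\asymp\log n$. □

We turn to the lower bounds, where $m$ has its original meaning. The next lemma concerns narrow units that pass through the interior of $B$. It gives three constraints on their output weights.

**LEMMA 3.4:** Let $0<a_2<1$. Let $D\in\mathcal D$ be nonzero in $L_2(\mathbb R)$, with $\mu_m(D)\ne0$ if $m<\infty$. There is $N_0\ge1$ with the following property. Suppose that $A_j(x)=N_j(\theta_j\cdot x-t_j)$ for finitely many $j$, with $|\theta_j|=1$, $N_j>N_0$ and $|t_j|\le a_2$. Suppose also that $\|\sum_j\pm\beta_jD\circ A_j\|\le2\Delta$ for all choices of signs. Let $I_l=\{j:2^{l-1}<N_j\le2^l\}$. Then

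$$\sum_j\beta_j^2N_j^{-1}\lesssim\Delta^2,\tag{4}$$

$$\sum_j|\beta_j|N_j^{-1-m}\lesssim\Delta\quad\text{if }m<\infty,\tag{5}$$

$$\sum_{l\ge1}\Big(\sum_{j\in I_l}|\beta_j|N_j^{-(r+1)/2}\Big)^2\lesssim\Delta^2.\tag{6}$$

**PROOF:** Fix $a_3\in(a_2,1)$. The cross sections of $B_{a_3}$ at distance at most $(a_2+a_3)/2$ from the origin have area bounded below. So for $N_0$ large,

$$\int_{B_{a_3}}(D\circ A_j)^2\gtrsim N_j^{-1}.\tag{7}$$

Averaging the squared hypothesis over independent random signs gives $\sum_j\beta_j^2\|D\circ A_j\|^2\le4\Delta^2$, and (4) follows.

Choosing the signs according to a function $h\in L_2(B)$ gives

$$\sum_j|\beta_j|\,|\langle h,D\circ A_j\rangle|\le2\Delta\|h\|.\tag{8}$$

Let $m<\infty$. The moments of $D$ of order less than $m$ vanish. For smooth $h$ supported in the interior of $B$, Taylor's formula therefore gives

$$\langle h,D\circ A_j\rangle=N_j^{-1-m}\Big(\frac{\mu_m(D)}{m!}\,\partial_t^mRh(\theta_j,t_j)+O(N_j^{-1})\Big),$$

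where the remainder is uniform for fixed $h$. For each unit vector $\theta$ and each $|t|\le a_2$, some such $h$ has $\partial_t^mRh(\theta,t)\ne0$. One example is $(\theta\cdot x-t)^m$ times a nonnegative cutoff that is positive at $t\theta$. By compactness there are finitely many such $h$ for which the largest of the numbers $|\partial_t^mRh(\theta,t)|$ is bounded below, uniformly in $(\theta,t)$. Enlarging $N_0$ and summing (8) over these $h$ proves (5).

For (6), let $\mathcal Q_l$ be the set of dyadic cubes of side $2^{-l-l_0}$ contained in $B$. The constant $l_0$ is taken large enough that each $\mathcal Q_l$ covers $B_{a_3}$. Let $j\in I_l$ and $u=D\circ A_j$, and let $u_Q$ be the mean of $u$ over $Q$. Bounding the variance on each cube by the mean square difference of two values gives

$$\sum_{Q\in\mathcal Q_l}\int_Q(u-u_Q)^2\le2^r\sup_{\max_i|z_i|\le2^{-l-l_0}}\int_B(u(x+z)-u(x))^2dx\lesssim N_j^{-1}\sup_{|\tau|\le\sqrt r\,2^{-l_0}}|D(\cdot+\tau)-D|_0^2.$$

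The constant here does not depend on $l_0$, and the last supremum tends to zero as $l_0\to\infty$. By (7) we can therefore fix $l_0$ so that $\sum_Q|Q|u_Q^2\gtrsim N_j^{-1}$. Since $|Q|\asymp N_j^{-r}$, it follows that

$$\sum_{Q\in\mathcal Q_l}\Big(\int_Qu\Big)^2\gtrsim N_j^{-r-1}.\tag{9}$$

Let $z_l=\sum_{j\in I_l}|\beta_j|N_j^{-(r+1)/2}$, and define the random function

$$h=\sum_lz_l\sum_{Q\in\mathcal Q_l}\xi_Q1_Q,$$

where the $\xi_Q$ are independent standard normal variables. Then $\mathbb E\|h\|^2\lesssim\sum_lz_l^2$. For $j\in I_l$ the variable $\langle h,D\circ A_j\rangle$ is centered normal, and by (9) its standard deviation is $\gtrsim z_lN_j^{-(r+1)/2}$. Taking expectations in (8) gives $\sum_lz_l^2\lesssim\Delta(\sum_lz_l^2)^{1/2}$, which is (6). □

In the next lemma we replace $k$ by $\min\{k,r\}$, also in the definition of $\sigma$. This has an effect only when $\sigma<0$, and it preserves that inequality. Moments of order less than $k$ still vanish on $\mathcal G$. For smooth $h$ supported in $B$, put

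$$[h]=\max_{0\le i\le k}\ \sup_{\theta,t}|\partial_t^iRh(\theta,t)|.$$

**LEMMA 3.5:** Let $\mathcal G$ be a nowhere rigid bump family and let $0<a<1$. For every $f\in L_2(B)$, every smooth $h$ supported in $B_a$, and every $n\ge2$,

$$|\langle f,h\rangle|\lesssim\Delta_n(f)\big(\|h\|+[h]/\varepsilon_n\big).$$

**PROOF:** Consider a network with $n$ units whose error is at most $\Delta$ for every choice of activation functions. Taking all $G_j=G_0$, we see that it suffices to prove

$$\sum_j|\beta_j|\,|\langle h,G_0\circ A_j\rangle|\lesssim\Delta[h]/\varepsilon_n.\tag{10}$$

We may assume $G_0\ne0$. Subtracting the outputs for two choices of activation functions shows that $\|\sum_j\beta_jD_j\circ A_j\|\le2\Delta$ for all $D_j\in\mathcal D$. Since $\mathcal D=-\mathcal D$ and $0\in\mathcal D$, we may change signs and omit units in this inequality. In particular,

$$\sum_j|\beta_j|\,|\langle g,D_j\circ A_j\rangle|\le2\Delta\|g\|,\qquad g\in L_2(B),\ D_j\in\mathcal D.\tag{11}$$

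Fix $a<a_1<a_2<1$, and fix $D$ as in Lemma 3.4. Such a $D$ exists by the definition of $m$ if $m<\infty$, and by (R1) otherwise. Take $N_0$ from that lemma, enlarged so that $T/N_0\le a_2-a_1$. Write $A_j(x)=N_j(\theta_j\cdot x-t_j)$ with $N_j>0$ and $|\theta_j|=1$. We divide the units into three groups.

*Distant units.* These are the units for which $A_j(B_{a_1})$ misses $[-T,T]$. The cross sections of $B_{a_1}$ at distance at most $a$ from the origin have area bounded below. Hence, by (R2),

$$|\langle h,G_0\circ A_j\rangle|\le[h]\int_{-a}^a|G_0(N_j(t-t_j))|\,dt\lesssim[h]\,|\langle1_{B_{a_1}},D_\infty\circ A_j\rangle|.$$

By (11) these units contribute $\lesssim\Delta[h]$ to (10).

*Wide units.* These are the remaining units with $N_j\le N_0$. We may ignore those for which $A_j(B_a)$ misses $\operatorname{supp}G_0$. Let $\mathcal A$ be the set of affine functions $A$, constants included, such that the gradient of $A$ has length at most $N_0$, $A(B_{a_1})$ meets $[-T,T]$, and $A(B_a)$ meets $\operatorname{supp}G_0$. This set is compact.

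By (R1), for each $A\in\mathcal A$ there are a continuous $\tilde D\in\mathcal D$ and an indicator $g$ of a small ball in $B$ such that $\langle g,\tilde D\circ A\rangle\ne0$. This expression is continuous in $A$. So there are finitely many pairs $(g,\tilde D)$ for which the largest of the numbers $|\langle g,\tilde D\circ A\rangle|$ is bounded below on $\mathcal A$. By (11), the sum of $|\beta_j|$ over these units is $\lesssim\Delta$. Since $G_0$ is continuous, $|\langle h,G_0\circ A\rangle|\lesssim[h]$ on $\mathcal A$. These units also contribute $\lesssim\Delta[h]$.

*Narrow units.* All other units have $N_j>N_0$ and $|t_j|\le a_1+T/N_j\le a_2$. Taylor's formula and the vanishing moments of $G_0$ give $|\langle h,G_0\circ A_j\rangle|\lesssim[h]N_j^{-1-k}$. Put $\gamma_j=|\beta_j|N_j^{-1-k}$ and $\Gamma_l=\sum_{j\in I_l}\gamma_j$. It remains to show that $\sum_j\gamma_j\lesssim\Delta/\varepsilon_n$.

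In this notation (4), (5) and (6) read

$$\sum_j\gamma_j^2N_j^{2k+1}\lesssim\Delta^2,\qquad\sum_j\gamma_jN_j^{k-m}\lesssim\Delta\ \ (m<\infty),\qquad\sum_l2^{-2l\sigma}\Gamma_l^2\lesssim\Delta^2.$$

If $\sigma<0$, the third inequality and the Cauchy–Schwarz inequality give $\sum_l\Gamma_l\lesssim\Delta$. If $\sigma\ge0$ and $k=m$, the second inequality gives the same bound. This settles the cases that fall under the third line in the definition of $\varepsilon_n$.

In the other cases we split the sum at a level $N_*\ge1$. There are at most $n$ units, so the first inequality gives

$$\sum_{N_j>N_*}\gamma_j\lesssim\Delta\,n^{1/2}N_*^{-k-1/2}.\tag{12}$$

If $\sigma>0$, then $\sum_{N_j\le N_*}\gamma_j\lesssim\Delta N_*^{s-k}$. This follows from the second inequality when $s=m$, and from the third when $s-k=\sigma$. With $N_*=n^{1/(2s+1)}$, both this bound and (12) equal a constant times $\Delta/\varepsilon_n$.

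If $\sigma=0$, take $N_*=n$. The right side of (12) is at most $\Delta$. The other units occupy $\lesssim\log n$ of the sets $I_l$, so the third inequality bounds their sum by a constant times $\Delta(\log n)^{1/2}$. This proves (10). □

**PROOF OF THEOREM 2.1:** Suppose that $k<m$ and $r\ge2k+1$. Lemma 3.3 gives $\Delta_n(f)\to0$ for smooth $f$, and hence by density for all $f\in L_2(B)$.

Now let $f$ be any nonzero element of $L_2(B)$, and drop the assumption on $k$, $m$ and $r$. Some smooth $h$ supported in a ball $B_a$, $a<1$, has $\langle f,h\rangle\ne0$. Lemma 3.5 then gives $\Delta_n(f)\ge c\,\varepsilon_n$ for some $c>0$ and all $n\ge2$. If the criterion fails, then $\varepsilon_n=1$. Since $\Delta_1(f)\ge\Delta_2(f)$, the result follows. □

**PROOF OF THEOREM 2.2:** Part (i) was just proved, and the upper bound in (ii) is Lemma 3.3. If $\alpha\ge\sigma$, the lower bound in (ii) follows from (i).

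Let $0<\alpha<\sigma$. Fix a nonzero smooth $\varphi$ supported in $B_{1/2}$, and for $\Lambda\ge1$ put $h_\Lambda(x)=\varphi(x)\cos(\Lambda|x|^2)$. Then $\|h_\Lambda\|\asymp1$. Also $\|h_\Lambda\|_{H^\alpha}\lesssim\Lambda^\alpha$, by differentiation for integer $\alpha$ and by interpolation in general. Moreover,

$$Rh_\Lambda(\theta,t)=\operatorname{Re}\Big\{e^{i\Lambda t^2}\int_{\theta^\perp}\varphi(t\theta+y)e^{i\Lambda|y|^2}dy\Big\}.$$

The Fourier transform of $e^{i\Lambda|y|^2}$ on $\mathbb R^{r-1}$ has constant modulus $C\Lambda^{-(r-1)/2}$. By Parseval's formula, the integral and its first $k$ derivatives in $t$ are $\lesssim\Lambda^{-(r-1)/2}$. They vanish for $|t|>1/2$. Hence $[h_\Lambda]\lesssim\Lambda^{k-(r-1)/2}=\Lambda^{-\sigma}$.

Take $\Lambda=\varepsilon_n^{-1/\sigma}$ and $f=c\Lambda^{-\alpha}h_\Lambda$, with the constant $c>0$ so small that $\|f\|_{H^\alpha(B)}\le1$. Lemma 3.5 with $h=h_\Lambda$ gives $\Delta_n(f)\gtrsim\Lambda^{-\alpha}=\varepsilon_n^{\alpha/\sigma}$. □

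**PROOF OF COROLLARY 2.3:** The translates form a regular bump family. We have $\mu_i(G(\cdot+\tau))=\mu_i(G)$ for $i\le k$, while

$$\mu_{k+1}(G(\cdot+\tau))=\mu_{k+1}(G)-(k+1)\tau\mu_k(G).$$

So $m=k+1$. Take $G_0=G$. Condition (R1) holds because $G$ is not constant on any neighborhood of a point of its support. For the Gaussian and its derivatives, (R2) holds with $D_\infty=G(\cdot-\delta)-G(\cdot+\delta)$, since on each tail one of these translates dominates both the other translate and $G$. Now apply Theorems 2.1 and 2.2. □

**PROOF OF THEOREM 2.4:** (i) The functions $F_\Lambda$, with $F$ Schwartz and $\Lambda\ge1$, are dense in $L_p(B)$. Fix one of them, and let $N\to\infty$ in Step 3 of Lemma 3.3 with $\Lambda$ held fixed. The networks converge to $F_\Lambda$ in $L_2(B)$, uniformly over the choice of activation functions. By Lemma 3.1 and the pointwise bound on $\mathcal G$,

$$\sup|u_i|\lesssim\sup|V_{\theta_i}|\lesssim\Lambda^{1/2}|V_{\theta_i}|_0.$$

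The outputs are therefore bounded by a constant times $\Lambda^{1/2}X$. Bounded convergence in $L_2(B)$ implies convergence in $L_p(B)$, with the same uniformity.

(ii) By (R1), the compactness of $[-T,T]\cap\operatorname{supp}G_0$, and (R2), there is a constant $C$ such that every $t$ admits a $D\in\mathcal D$ with $|G_0(t)|\le C|D(t)|$. Choose such a $D_j$ for $t=A_j(x)$, with its sign such that $\beta_jD_j(A_j(x))\ge0$. If $\Delta$ denotes the supremum in the statement, then $\sum_j\beta_jD_j(A_j(x))\le2\Delta$. Consequently

$$|y|\le\Delta+\sum_j|\beta_jG_0(A_j(x))|\le(1+2C)\Delta.$$

(iii) Consider a network with guaranteed error $\Delta$, and let $K_j=\{x\in B:|A_j(x)|\le1\}$. On $[-1,1]$ put

$$D_j(t)=\tfrac12\big(\cos(\Lambda A_j^{-1}(t))-c_j\big),$$

where $c_j$ is the mean of the cosine term over that interval. Put $D_j=0$ elsewhere. The functions $\frac12(1_{[-1,1]}\pm D_j)$ belong to $\mathcal P$, so $D_j\in\mathcal D$.

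As $\Lambda\to\infty$ we have $c_j\to0$, $\|\cos\Lambda x\|\to1$, and $\langle\cos\Lambda x,D_j\circ A_j\rangle\to|K_j|/4$. Inequality (11) holds for any bump family, and it gives $\sum_j|\beta_j||K_j|\le8\Delta$. Finally, take every activation function equal to $\frac121_{[-1,1]}$. Then

$$\int_B|f|\le\sqrt2\,\Delta+\tfrac12\sum_j|\beta_j||K_j|\le6\Delta.\qquad\square$$
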